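# Clipping Meets Hierarchy: A Sharp Threshold for Finding Equilibria of Level-Wise Clipped Gradients on Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The private trilevel method of Jiao and Yang clips each record's gradient separately at each level, and its convergence bound contains a floor caused by clipping. One might hope to remove the floor by proving convergence to a point where the mean *clipped* gradient vanishes. We determine when such a point can be found efficiently from gradient queries. Suppose that every record's loss is smooth and strongly convex with condition number $\kappa$, and that $B\ge2$ blocks are clipped separately. There is a sharp threshold at $\kappa=(\sqrt B+1)/(\sqrt B-1)$, which is $2+\sqrt3$ for three levels. Above it, every randomized algorithm needs exponentially many queries in the dimension to reach a fixed small accuracy in the worst case. Below it, a non-private algorithm uses a dimension-free number of queries, polynomial in the inverse accuracy. For fixed $B$, we determine up to a logarithmic factor how fast the optimal degree diverges at the threshold. Ordinary one-block clipping has no threshold, and its degree is $\tilde\Theta(\kappa)$ as $\kappa\to\infty$. For smooth convex losses and frozen cutting planes, it follows that the floor of Jiao and Yang remains, up to a constant, even when stationarity is measured by the clipped gradient.

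## 1 Introduction

Differentially private training limits the influence of a record by clipping its gradient. In the trilevel method DPDTO [6], the nested problem is relaxed by cutting planes, and the resulting Lagrangian is minimized over three blocks of variables. Each block has its own clipping threshold [6, Eqs. (13)–(15)].

More generally, let $w=(w_1,\dots,w_B)\in\mathbb R^d$, and let $f_1,\dots,f_N$ be the per-record losses. The mean clipped gradient is the vector field $V=(V_1,\dots,V_B)$ given by

$$V_b(w)=\frac1N\sum_{i=1}^N \operatorname{clip}_{c_b}\big(\nabla_b f_i(w)\big),\qquad \operatorname{clip}_c(p)=\frac{c\,p}{\max\{c,\|p\|\}}. \tag{1}$$

With the cuts frozen, $-V$ is the small-step drift of DPDTO for $B=3$. Each $f_i$ is then a first-level loss plus a fixed quadratic, so any smooth family of losses can occur. We call a zero of $V$ an *equilibrium*.

Theorem 4.4 of [6] bounds the average squared gradient of the Lagrangian by $O(T^{-1/2})$ plus a floor of order $\bar G^4/c^2$. Here $\bar G^2$ bounds the second moment of the record gradients. For the true gradient, this floor is known to be necessary, because clipping displaces the equilibrium [7].

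That explanation leaves room for a natural improvement: fast convergence to the displaced equilibrium. Such convergence does hold for generalized linear models with one-block clipping [14]. Our first question is: **Can the floor be removed by measuring stationarity with $V$?**

Separate thresholds also look like a minor design choice, since they change the sensitivity by at most a constant factor when $B$ is fixed. Our second question is: **Does clipping level by level change the difficulty of the problem?**

Both answers depend on one number. If every $f_i$ has condition number at most $\kappa$, put

$$\rho=\frac{\kappa-1}{\kappa+1},\qquad q=\rho\sqrt B. \tag{2}$$

Our contributions are as follows.

1. **An exponential lower bound.** If $q>1$, finding an approximate equilibrium at a fixed small accuracy requires $2^{\Omega(d/B)}$ queries in the worst case. This holds for all randomized algorithms, private or not. For three levels, $\kappa=4$ suffices.

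2. **A matching threshold.** If $q<1$, a dimension-free number of queries, polynomial in the inverse accuracy, suffices. For fixed $B$ and $q\uparrow1$, the optimal degree is $\tilde\Theta(1/(1-q))$. One-block clipping always has $q<1$, so the exponential lower bound at fixed $\kappa$ is caused by splitting the gradient into levels.

3. **A limit on improving DPDTO.** There are smooth convex instances, with $\bar G/c$ arbitrarily small, on which no algorithm brings $\|V\|^2$ below a constant multiple of $\bar G^4/c^2$ in subexponentially many queries.

## 2 Related Work

### 2.1 Clipping in Private Optimization

Chen, Wu and Hong [2] relate clipping bias to asymmetry of the gradient distribution. Koloskova, Hendrikx and Stich [7] construct one-dimensional examples whose clipped equilibria have a large true gradient. Nekrasova et al. [11] give lower bounds for every iterate at a fixed clipping level. These results measure error in the original objective. Our lower bounds concern the cost of reaching the clipped equilibrium itself, and they apply to all algorithms.

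The closest structural result is due to Song et al. [14]. They show that one-block clipping of a convex generalized linear model produces the gradient of another convex loss. They also show that the clipped field need not be a gradient for multiclass regression. Blockwise clipping is widely used under the names per-layer and group-wise clipping [10, 4]. We know of no earlier query-complexity threshold for its equilibria. Work on private bilevel optimization [8, 9] treats the complementary question of the error caused by privacy noise.

### 2.2 Equilibrium Computation

Hirsch, Papadimitriou and Vavasis [5] proved exponential query lower bounds for Brouwer fixed points by hiding a solution at the end of a long tube. Babichenko [1] obtained randomized lower bounds by this method. Rubinstein [12] used error-correcting codes to reach constant Euclidean accuracy. Lemma B.1 is a smooth version of their constructions, which we prove because we need dimension-free bounds on second derivatives. The new step is to realize such a field by clipping well-conditioned convex losses. It is similar in spirit to the Sonnenschein–Mantel–Debreu theorem on aggregate demand [3].

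Our upper bound borrows the reweighting map of Weiszfeld [16], the sampled directions of randomized Kaczmarz methods [15], and Schöning's use of restarted random walks [13].

## 3 Method

We normalize the strong convexity and smoothness constants to $1-\rho$ and $1+\rho$. This loses nothing, since replacing $f$ by $s^{-1}f(s\,\cdot)$ rescales curvature and preserves the values of the gradient. After normalization, each map $w\mapsto w-\nabla f_i(w)$ is $\rho$-Lipschitz.

### 3.1 Level-Wise Clipping as a Game

Take two copies of a record and add opposite large linear terms in one block. After clipping, their contributions to that block nearly cancel. Their contributions to the other blocks are unchanged. In this way each level can be made to respond to its own set of records, so the minimization problem becomes a game between the levels.

Each level's gradient step is a $\rho$-Lipschitz function of the whole vector $w$. Stacking $B$ such maps gives Lipschitz constant at most $\rho\sqrt B=q$. Our hard instances attain this bound along the diagonal, where all blocks agree. This cancels the restoring force of strong convexity along the diagonal and leaves room to insert a nonconservative field.

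### 3.2 A Dimension-Free Search

When $q<1$, the stacked map is a contraction if the clipping weights are held fixed. The weights vary with $w$, however, so $V$ need not be monotone.

We prove that a weaker property survives. In a suitable block, either $-V_b$ points toward an equilibrium, or a noticeable share of the record gradients are correlated with the direction to it. Algorithm 1 guesses which case holds. Write $\hat p=p/\|p\|$, with $\hat0=0$, and put

$$\omega_c(s)=\frac{c}{\max\{c,s\}},\qquad \eta=\frac{1-q^2}{B},\qquad T_0=\Big\lceil\frac{800}{\eta}\log\frac{4G}{\eta\alpha}\Big\rceil,$$

where $G$ bounds the record gradients at $0$ and $\alpha$ is the target accuracy.

**Algorithm 1** Restarted search for a clipped equilibrium

Repeat the following $\lceil(2048B/\eta)^{T_0}\rceil$ times, independently.

1. Set $w=0$ and $r=2G/\eta$.
2. Perform $T_0$ steps:
   - Choose a block $b$ uniformly, and query $p_i=\nabla_bf_i(w)$ for all $i$.
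   - Choose a record $i$ with probability proportional to $\omega_{c_b}(\|p_i\|+2r)$.
   - Choose $e$ uniformly from the list $0,\ -\widehat{V_b(w)},\ \hat p_i,\ -\hat p_i$.
   - Set $w_b\leftarrow w_b+(\sqrt\eta\,r/20)e$, and then $r\leftarrow r\sqrt{1-\eta/400}$.
3. If $\|V(w)\|\le\alpha$, return $w$.

## 4 Theoretical Analysis

A *query* at $w$ returns the gradients of all $N$ records at $w$. The task is to output a point with $\|V(w)\|\le\alpha$. Our lower bounds hold even if a query also returns function values and all higher derivatives. They therefore cover the Hessian-vector products of [6, Eq. (9)].

**Assumption 4.1 (Conditioning).** *Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient on $\mathbb R^d$, where $L/\mu=\kappa$.*

**Assumption 4.2 (Scale and Solvability).** *We have $\max_i\|\nabla f_i(0)\|\le G$ and $0<\alpha\le G$. The field $V$ has a zero.*

**Theorem 4.3 (Below the Threshold).** *Suppose Assumption 4.1 holds and $q<1$. Then $V$ has a zero. With $G$ and $\alpha$ as in Assumption 4.2, Algorithm 1 succeeds with probability at least $1/2$ using at most*

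$$\Big(\frac{4G}{\eta\alpha}\Big)^{C\eta^{-1}\log(2/\eta)}$$

*queries. The constant $C$ is absolute, so the bound is independent of $d$, $N$ and the clipping thresholds.*

*Proof:* See Appendix A.

**Theorem 4.4 (Above the Threshold).** *Suppose $q>1$. There are constants $G,\alpha>0$, depending only on $\kappa$ and $B$, with the following property. For every $n\ge5$ there is a random instance satisfying Assumptions 4.1 and 4.2, with $d=B(2n+3)$, $N=8B(n+1)$ and all thresholds equal to $1$. For any randomized algorithm making at most $2^{n-3}-4$ queries, with probability at least $3/4$ every point it queries or outputs has $\|V\|>\alpha$.*

*Proof:* See Appendix B.

**Theorem 4.5 (Divergence of the Degree).** *Let $n\ge1$ and $q>1-1/(8n+6)$. There is $C=C(\kappa,B,n)$ such that the following holds for all $\Gamma\ge C$. Suppose an algorithm succeeds with probability at least $1/2$ on every instance of dimension $B(2n+3)$ that satisfies Assumptions 4.1 and 4.2 with $G/\alpha\le\Gamma$. Then it makes at least $\Gamma^{n/24}/C$ queries in the worst case.*

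*Proof:* See Appendix B.

To combine these statements, let $Q(\Gamma)$ be the optimal worst-case query count over all dimensions, record counts and thresholds, subject to $G/\alpha\le\Gamma$. For $q<1$,

$$\frac1{192(1-q)}-1\ \le\ \limsup_{\Gamma\to\infty}\frac{\log Q(\Gamma)}{\log\Gamma}\ \le\ \frac{CB}{1-q}\log\frac{2B}{1-q}. \tag{3}$$

The left side follows by taking the largest admissible $n$ in Theorem 4.5, and it is trivial if there is none. At $q=1$, the function $Q$ has no polynomial bound. For $q>1$, it is infinite for all large $\Gamma$. When $B=1$, we have $1/(1-q)=(\kappa+1)/2$, so the degree lies between $\Omega(\kappa)$ and $O(\kappa\log\kappa)$ for large $\kappa$.

**Corollary 4.6 (Persistence of the Clipping Floor).** *Let $B=3$, with all thresholds equal to $c=1$. There are absolute constants $M,C_1,C_2$ such that, for all integers $n\ge5$ and $m\ge1$, there is a random family of convex $2$-smooth losses on $\mathbb R^{6n+9}$ with the following properties.*

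1. *The average loss has condition number at most $4$. The field $V$ has a zero, and the ball $\|w\|\le M$ contains all its zeros and the minimizer of the average loss.*
2. *On that ball, $\frac1N\sum_i\|\nabla f_i\|^2\le\bar G^2$, where $\bar G^2=C_1/m$.*
3. *For any algorithm making at most $2^{n-3}-4$ queries, with probability at least $3/4$ every point it queries or outputs satisfies*
$$\|V(w)\|^2\ge\frac{\bar G^4}{C_2\,c^2}.$$

*Proof:* See Appendix C.

The order $\bar G^4/c^2$ is exact. Since $\|p-\operatorname{clip}_c(p)\|\le\|p\|^2/(4c)$, the minimizer of the average loss has $\|V\|\le\bar G^2/(4c)$.

With frozen cuts, one iteration of DPDTO uses at most three query points per worker, including the current iterate. The corollary therefore applies to it for every choice of step sizes, minibatches and privacy noise.

## 5 Conclusion

The clipping floor in private trilevel learning cannot be removed by targeting the clipped equilibrium. With three separately clipped levels, finding that equilibrium becomes exponentially hard once the per-record condition number exceeds $2+\sqrt3$. Below this value the query complexity is polynomial and dimension-free, as it is at every fixed condition number under one-block clipping.

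## A Proof of Theorem 4.3

We use three lemmas.

**Lemma A.1.** *The field $V$ has a zero $w^*$ with $\|w^*\|\le2G/\eta$.*

*Proof.* For each block $b$, let $\pi_{ib}(w)$ be the probability weights on records proportional to $\omega_{c_b}(\|\nabla_bf_i(w)\|)$. Define the continuous map

$$\Phi_b(w)=\sum_i\pi_{ib}(w)\big(w_b-\nabla_bf_i(w)\big).$$

Its fixed points are exactly the zeros of $V$. Each block satisfies $\|\Phi_b(w)\|\le G+\rho\|w\|$, so $\|\Phi(w)\|\le\sqrt BG+q\|w\|$. Brouwer's theorem gives a fixed point in the ball of radius $\sqrt BG/(1-q)\le2G/\eta$. □

**Lemma A.2.** *Let $D=\operatorname{clip}_c(p+\Delta)-\operatorname{clip}_c(p)$ and $\omega'=\omega_c(\|p+\Delta\|)$. Then*

$$D=\omega'\big(\Delta+\theta\|\Delta\|\hat p\big)\quad\text{for some }|\theta|\le1. \tag{4}$$

*If $\|\Delta\|\le2r$ and $\tilde\omega=\omega_c(\|p\|+2r)$, then $\omega'\ge\tilde\omega$ and $\|D\|\le8r\tilde\omega$.*

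*Proof.* Put $\omega=\omega_c(\|p\|)$, so that $D=\omega'\Delta+(\omega'-\omega)p$. The function $1/\omega_c$ is $1/c$-Lipschitz, and $\omega\|p\|\le c$. Hence

$$|\omega'-\omega|\,\|p\|\le\omega'\omega\|p\|\,\|\Delta\|/c\le\omega'\|\Delta\|,$$

which proves (4). Monotonicity of $\omega_c$ gives $\omega'\ge\tilde\omega$.

Exchanging $p$ and $p+\Delta$ in (4) gives $\|D\|\le2\omega\|\Delta\|\le4r\omega$. Also $\|D\|\le2c$. Therefore $\|D\|/\tilde\omega\le\|D\|(1/\omega+2r/c)\le8r$. □

**Lemma A.3.** *If $\|w-w^*\|\le r$ before a step of Algorithm 1, then the same inequality holds for the updated $w$ and $r$ with probability at least $\eta/(2048B)$.*

*Proof.* Let $u=w^*-w$. If $\|u\|\le r/2$, the choice $e=0$ works. Otherwise choose $b$ with $\|u_b\|^2\ge\|u\|^2/B$, and put $A=\eta r^2/4$. Then

$$\|u_b\|^2-\rho^2\|u\|^2\ge\eta\|u\|^2\ge A.$$

The step length is $\sqrt A/10$. Any unit direction with $\langle e,u_b\rangle\ge\sqrt A/10$ lowers the squared distance by at least $A/100=\eta r^2/400$, as required. It remains to find such a direction.

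Put $p_i=\nabla_bf_i(w)$ and $\Delta_i=\nabla_bf_i(w^*)-p_i$. Since $\|\Delta_i-u_b\|\le\rho\|u\|$, we have

$$\|\Delta_i\|\le2r,\qquad 2\langle\Delta_i,u_b\rangle\ge\|\Delta_i\|^2+A. \tag{5}$$

Define $D_i,\omega_i',\tilde\omega_i$ as in Lemma A.2, and let $\Omega=\sum_i\tilde\omega_i$. Call record $i$ *aligned* if $|\langle\hat p_i,u_b\rangle|>\sqrt A/2$.

Suppose the aligned records carry at least a fraction $\eta/512$ of $\Omega$. With probability at least $\eta/(2048B)$, the algorithm picks block $b$, an aligned record and the correct sign. This proves the claim in this case.

Now suppose they carry less. For an unaligned record, (4) and (5) give

$$\langle D_i,u_b\rangle\ge\frac{\omega_i'}2\big(\|\Delta_i\|^2+A-\sqrt A\|\Delta_i\|\big)\ge\frac{\omega_i'}4\big(\|\Delta_i\|^2+A\big).$$

The right side is at least $\tilde\omega_iA/4$. It is also at least $\sqrt A\|D_i\|/4$, because $\|D_i\|\le2\omega_i'\|\Delta_i\|$.

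Let $X$ be the sum of $\langle D_i,u_b\rangle$ over unaligned records. Then $X\ge\Omega A/8=\Omega\eta r^2/32$, and

$$\sum_{\text{unaligned}}\|D_i\|\le\frac{4X}{\sqrt A},\qquad \sum_{\text{aligned}}\|D_i\|\le\frac{8r\eta\Omega}{512}\le\frac X{2r}.$$

Since $V(w^*)=0$, the sum $S=\sum_iD_i$ equals $-NV_b(w)$. The bounds above give $\langle S,u_b\rangle\ge X/2$ and $\|S\|\le5X/\sqrt A$. So $e=\hat S$ works, and it is chosen in block $b$ with probability at least $1/(4B)$. □

*Proof of Theorem 4.3.* By Lemmas A.1 and A.3, one run maintains $\|w-w^*\|\le r$ throughout with probability at least $(\eta/(2048B))^{T_0}$. At the end of the run, $r\le\alpha/2$. Blockwise clipping is nonexpansive, so $V$ is $2$-Lipschitz, and such a run succeeds.

The repetitions raise the success probability to at least $1-e^{-1}$. Each run uses $T_0+1$ queries. Since $B\le1/\eta$, the stated bound follows. □

## B Proof of Theorems 4.4 and 4.5

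We first build a smooth field whose approximate zeros are hard to find. We then realize it by clipping. Derivatives are measured in Euclidean operator norms.

**Lemma B.1 (A Smooth Hidden Path).** *There is an absolute constant $C_0$ with the following property. Let $k=2n+2$ and $0<h\le1/12$, and suppose $T=\frac18(3h)^{-n/2}-4\ge0$. There is a random $C^\infty$ field $F(x)=x+\psi(x)$ on $\mathbb R^k$ such that:*

1. *$\psi$, $D\psi$ and $D^2\psi$ are bounded by $C_0$.*
2. *For any algorithm making at most $T$ queries to $F$ and its derivatives, with probability at least $3/4$ every point it queries or outputs has $\|F\|\ge h^3/4$.*

*Proof.* **The path.** Let $\mathcal S$ be a maximal $3h$-separated subset of $\{s\in\mathbb R^n:1\le\|s\|\le2\}$. Comparing volumes gives $|\mathcal S|\ge(3h)^{-n}$. Put $J=\lfloor\sqrt{|\mathcal S|}/4\rfloor\ge8$. Set $s_j=0$ for $j\le2$, and draw $s_3,\dots,s_J$ uniformly from $\mathcal S$ without replacement.

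Regard $\mathbb R^{2n}$ as two registers, numbered $0$ and $1$. Define $Z:[-2,J]\to\mathbb R^{2n}$ as follows. On $[j,j+1]$, register $j\bmod2$ equals $s_j$. The other register moves from $s_{j-1}$ to $s_{j+1}$ along a fixed smooth step function that is constant near both endpoints. Then $Z$ is smooth, and its first two derivatives are bounded by absolute constants.

Fix a smooth simple closed planar curve $\gamma$ with unit speed and even integer length $\ell\ge6$. We require a tubular neighborhood of radius $1$, and $\gamma(t)=(t,0)$ for $-2\le t\le3$. A large rounded square will do. Put $\tau(t)=(\gamma'(t),0)\in\mathbb R^2\times\mathbb R^{2n}$. The *tube* is the open set of points

$$x=(\gamma(t),Z(t))+h\xi,\qquad -2<t<J,\quad \xi\perp\tau(t),\quad\|\xi\|<1.$$

This representation is unique. The planar part of $x$ determines $t$ modulo $\ell$. Because $\ell$ is even, the same register is constant at that position on every lap, and its values on different laps are at least $3h$ apart. Thus $t$ and $\xi$ are smooth functions of $x$. Their first two derivatives are $O(1)$ and $O(1/h)$ respectively, uniformly in $n$.

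**The field.** Choose an absolute constant $K\ge3$ with $\|x\|\le K-1$ on the tube. Fix smooth functions $a_1,a_2$ on $[0,1]$ such that:

- $a_1=K$ on $[0,\frac14]$, $a_1=-K$ on $[\frac12,\frac34]$, $a_1\le0$ on $[\frac34,1]$, and $a_1=0$ near $1$;
- $a_2\ge0$, $a_2=4K$ on $[0,\frac12]$, and $a_2=0$ on $[\frac34,1]$.

Let $\phi$ be a smooth $[0,1]$-valued cutoff, compactly supported in $(-2,J)$ and equal to $1$ on $[-1,J-1]$, whose derivative bounds do not depend on $J$. Set $v(x)=x$ outside the tube. Inside it, set

$$v(x)=x-\phi(t)a_1(\|\xi\|)\tau(t)+\phi(t)a_2(\|\xi\|)\xi.$$

We claim that $\|v(x)\|\ge h/4$ unless $x$ is in the tube with $t>J-1$.

- Outside the tube, $\|v\|=\|x\|\ge h$, since the tube contains the open ball of radius $h$ about $0$.
- If $t\le2$, then $v=(t-\phi a_1)\tau+(h+\phi a_2)\xi$. For $\|\xi\|\ge\frac14$, the second term has norm at least $h/4$. For $\|\xi\|\le\frac14$, we have $t-\phi K\le-1$.
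- If $2\le t\le J-1$ and $\|\xi\|\le\frac34$, then $|a_1|=K$ or $a_2\|\xi\|\ge K$. Hence $\|v-x\|\ge K$ and $\|v\|\ge1$.
- If $2\le t\le J-1$ and $\|\xi\|\ge\frac34$, then $v=x+|a_1|\tau$. For $t\le3$, we have $\langle v,\tau\rangle\ge2$. For $t\ge3$, one register of $v$ has norm at least $1-h$.

Let $\vartheta$ be a fixed smooth $[0,1]$-valued function equal to $0$ on $[0,K]$ and to $1$ on $[K+1,\infty)$. Define

$$F(x)=h^2v(x)+(1-h^2)\vartheta(\|x\|)x.$$

Then $F-x$ vanishes for $\|x\|\ge K+1$. Moreover, $D^j(v-x)=O(h^{-j})$ for $j\le2$. This proves property 1. By the claim, $\|F(x)\|<h^3/4$ forces a register of $x$ to lie within $h$ of $s_{J-1}$.

**The query bound.** Reveal $s_3$ at the start. A *probe* of $s\in\mathcal S$ reports either that $s$ is absent from the list, or its index $j$ together with its neighbors in the list.

Each register of a point $x$ is within $h$ of at most one element of $\mathcal S$. Probing these elements determines whether $x$ is in the tube, and it determines $F$ near $x$. Treat the output as one more query. An algorithm that reaches a point with $\|F\|<h^3/4$ then probes $s_{J-1}$ within $2(T+1)\le J-4$ probes.

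Call a probe *lucky* if it hits a list element that has not been revealed. Before the first lucky probe, the revealed elements form a prefix that grows by at most one per probe. Reaching $s_{J-1}$ within $J-4$ probes therefore requires a lucky probe.

Given any history without a lucky probe, the remaining list elements are a uniform sample from the elements neither revealed nor reported absent. So the next probe is lucky with probability at most $J/(|\mathcal S|-J)$. A union bound gives total probability at most $J^2/(|\mathcal S|-J)<1/4$. □

For the next lemma, write each block as $w_b=(x_b,z_b)\in\mathbb R^k\times\mathbb R$, and put $\bar x=\frac1B\sum_bx_b$.

**Lemma B.2 (Realization by Clipping).** *Suppose $q>q_k:=1-1/(4k-2)$. There is a constant $C=C(\kappa,B,k)$, independent of $k$ if $q>1$, with the following property. Let $F$ be a smooth field satisfying property 1 of Lemma B.1, and let $R\ge C$. There are $4Bk$ smooth losses satisfying Assumption 4.1 such that, with all thresholds equal to $1$:*

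1. *The record gradients at $0$ have norm at most $CR^2$.*
2. *A query at $w$ can be answered by one query to $F$ at $\bar x$.*
3. *The field $V$ has a zero. All its zeros, and the minimizer of the average loss, lie in the ball $\|w\|\le C$.*
4. *If $\|V(w)\|\le R^{-2}$, then $\|F(\bar x)\|\le C/R$.*

*Proof.* Let $Ex=((x,0),\dots,(x,0))$, and decompose $w=E\bar x+w^\perp$ orthogonally. Let $\iota_b$ be the inclusion of block $b$. Write $e_1,\dots,e_k,\nu$ for the standard basis of one block.

Record types are triples $i=(b,j,\sigma)\in[B]\times[k]\times\{\pm1\}$. Below, $\mathbb E$ denotes the average over $(j,\sigma)$ with $b$ fixed.

**Step 1: cancelling the restoring force.** Define

$$m_i=\tfrac{\sqrt3}2e_j+\tfrac\sigma2\nu,\qquad P_i=I-m_im_i^\top.$$

Let $O_i:\mathbb R^k\to m_i^\perp$ be the isometry that sends $e_j$ to $\frac12e_j-\frac{\sqrt3}2\sigma\nu$ and fixes the other $e_l$. Then $P_i=O_iO_i^\top$. With $\lambda=1-\frac3{4k}$, direct averaging gives

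$$\mathbb EP_i=\Lambda:=\operatorname{diag}\big(\lambda I_k,\tfrac34\big)\succeq\tfrac14I,\qquad q_k\,\mathbb EO_ix=(\lambda x,0). \tag{6}$$

For different $l$, the pairs of unit vectors $(Ee_l/\sqrt B,\ \iota_bO_ie_l)$ span mutually orthogonal subspaces. Exchange the two vectors in each pair by a reflection, or by the identity if they coincide. The product is a symmetric orthogonal matrix $U_i$ with $U_i\iota_bO_i=E/\sqrt B$. Hence, for every $w$,

$$P_i\iota_b^\top U_iw=O_iE^\top w/\sqrt B=\sqrt B\,O_i\bar x. \tag{7}$$

**Step 2: inserting $F$.** Define linear maps $A_i:\mathbb R^k\to(\operatorname{range}E)^\perp$ by

$$A_ix=\begin{cases}\dfrac{B}{(B-1)\lambda}\Big(\iota_b(x,0)-\dfrac{Ex}B\Big),&B\ge2,\\[2ex]-\dfrac{4k}{\sqrt3}\,\sigma\langle x,e_j\rangle\,\nu,&B=1.\end{cases}$$

In both cases $\mathbb EP_i\iota_b^\top A_ix=(x,0)$. For $B\ge2$ this follows from (6). For $B=1$ it follows from $P_i\nu=\frac34\nu-\frac{\sqrt3}4\sigma e_j$.

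Let $\operatorname{sat}(u)=u/\sqrt{1+\|u\|^2}$. This map and its first two derivatives have dimension-free bounds, and its derivative at $0$ is the identity. For a small $\varepsilon_1>0$, put

$$\varphi_i(w)=\frac{q_k}{2\sqrt B}\langle w,U_iw\rangle-\varepsilon_1\langle w^\perp,A_i\bar x\rangle-\varepsilon_1\langle\operatorname{sat}(w^\perp),A_i\psi(\bar x)\rangle.$$

Then $\|\nabla^2\varphi_i\|\le q_k/\sqrt B+O(\varepsilon_1)$, and

$$\nabla\varphi_i=\frac{q_k}{\sqrt B}U_iw-\varepsilon_1A_iF(\bar x)+O(\varepsilon_1\|w^\perp\|).$$

By (6) and (7),

$$\mathbb EP_i\nabla_b\varphi_i=\big(\lambda\bar x-\varepsilon_1F(\bar x),\,0\big)+O(\varepsilon_1\|w^\perp\|). \tag{8}$$

**Step 3: cutting off slowly.** Fix a smooth $[0,1]$-valued function $\chi_0$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For a small $\varepsilon_2>0$, put

$$\chi(w)=\chi_0(\varepsilon_2\log\|w\|),\qquad M_0=e^{1/\varepsilon_2},\qquad M=M_0^2,\qquad g_i=\tfrac12\|w\|^2-\chi\varphi_i,$$

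with $\chi(0)=1$. For $\|w\|\ge1$, we have $\varphi_i=O(\|w\|^2)$ and $\nabla\varphi_i=O(\|w\|)$. Also $\nabla\chi=O(\varepsilon_2/\|w\|)$ and $\nabla^2\chi=O(\varepsilon_2/\|w\|^2)$. Since $q_k<q$, small enough $\varepsilon_1,\varepsilon_2$ give

$$\|\nabla^2g_i-I\|\le q_k/\sqrt B+O(\varepsilon_1+\varepsilon_2)\le\rho.$$

So each $g_i$ satisfies Assumption 4.1.

Define $W_b=\mathbb EP_i\nabla_bg_i$, and let $\Lambda$ act blockwise. Equation (8) gives

$$W=\Lambda w^\perp+E\big[(1-\chi)\lambda\bar x+\chi\varepsilon_1F(\bar x)\big]+O(\varepsilon_1\|w^\perp\|)+O(\varepsilon_2\|w\|)\mathbf 1_{\{\|w\|\ge M_0\}}. \tag{9}$$

The first two terms are orthogonal, and $\|\Lambda w^\perp\|\ge\|w^\perp\|/4$. Fix $\varepsilon_1\le1/4$ so small that the third term has norm at most $\|w^\perp\|/16$. Then

$$\|W(w)\|\ge\tfrac{\varepsilon_1}2\|F(\bar x)\|\qquad\text{for }\|w\|<M_0. \tag{10}$$

For $\|w\|\ge M_0$, we have $\varepsilon_2\|w\|\ge1$. The bracket in (9) equals $\beta\bar x+O(1)$ for some $\beta\ge\varepsilon_1$. Therefore

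$$\|W\|\ge\tfrac1{16}\|w^\perp\|+\tfrac{\varepsilon_1}2\|\bar x\|-O(\varepsilon_2\|w\|).$$

Fix $\varepsilon_2$ small enough relative to $\varepsilon_1$ that $M\ge8$ and

$$\|W(w)\|\ge\varepsilon_2\|w\|\ge1\qquad\text{for }\|w\|\ge M_0. \tag{11}$$

From now on, constants may also depend on $\varepsilon_1$ and $M$.

**Step 4: the records.** Let $o_i$ equal $Rm_i$ in block $b$ and $R^2\nu$ in every other block. For each type $i$, include the two losses

$$f_i^\pm(w)=g_i(w)\pm\langle o_i,w\rangle.$$

This gives $4Bk$ records, and properties 1 and 2 are immediate.

For a unit vector $m$, a number $s\ge2$ and a vector $\|g\|\le s/2$, Taylor expansion gives

$$\tfrac12\big[\operatorname{clip}_1(g+sm)+\operatorname{clip}_1(g-sm)\big]=\tfrac1s(I-mm^\top)g+O(\|g\|^2/s^2).$$

Apply this with $s=R$ in a record's own block and with $s=R^2$ in its other blocks. For large $R$,

$$BR\,V(w)=W(w)+O(1/R)\qquad\text{for }\|w\|\le M. \tag{12}$$

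For $\|w\|\ge M$, the record gradients are $w\pm o_i$. Blockwise clipping is a projection onto a convex set, so it is monotone. Hence, for each unit vector $e$, the function $s\mapsto\langle V(se),e\rangle$ is nondecreasing on $[M,\infty)$. At $s=M$ we have $W=\Lambda w$. So (12) yields

$$BR\,\langle V(se),e\rangle\ge M/4-O(1/R)\ge1\qquad\text{for }s\ge M. \tag{13}$$

Thus $V$ points outward on the sphere of radius $M$. By Brouwer's theorem it has a zero inside, and by (13) it has none outside. The average loss has gradient $w$ outside this ball, so its minimizer is also inside. This proves property 3.

Now suppose $\|V(w)\|\le R^{-2}$, with $R$ large. By (13), $\|w\|<M$. By (12), $\|W(w)\|=O(1/R)<1$. By (11), $\|w\|<M_0$. Property 4 then follows from (10).

Finally, the constants depend on $k$ only through $\|A_i\|$ and the gap $q-q_k$. If $q>1$, then $B\ge2$, so $\|A_i\|\le4\sqrt2$. Also $q-q_k>q-1$. The constants are then independent of $k$. □

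*Proof of Theorems 4.4 and 4.5.* Take $k=2n+2$, so that $q_k=1-1/(8n+6)<q$. Apply Lemma B.2 to the field of Lemma B.1, with

$$R=8Ch^{-3},\qquad\alpha=R^{-2},\qquad G=CR^2.$$

Assumptions 4.1 and 4.2 hold. Each query to the losses costs one query to $F$. Any point with $\|V(w)\|\le\alpha$ gives $\|F(\bar x)\|\le h^3/8$. Hence an algorithm with at most $\frac18(3h)^{-n/2}-4$ queries reaches such a point with probability at most $1/4$.

For Theorem 4.4, set $h=1/12$. The query bound becomes $2^{n-3}-4$, and $G$ and $\alpha$ do not depend on $n$.

For Theorem 4.5, note that $G/\alpha=C'h^{-12}$ with $C'=C'(\kappa,B,n)$. For large $\Gamma$, choose $h=(C'/\Gamma)^{1/12}$. The query bound is then at least a constant multiple of $\Gamma^{n/24}$. □

## C Proof of Corollary 4.6

Take $B=3$ and $\kappa=4$, so that $q=3\sqrt3/5>1$. Consider the instances constructed for Theorem 4.4. Their losses are $2$-smooth, and $G$ and $\alpha$ are absolute constants. By Lemma B.2, their equilibria and minimizers lie in a ball of absolute radius $M$. On this ball every record gradient has norm at most $G+2M$. Put $C_1=(G+2M)^2$.

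Add records with identically zero loss until the original records form a fraction $1/m$ of the data. This divides the average loss, the field $V$ and the mean squared gradient norm by $m$. Properties 1 and 2 follow. By Theorem 4.4, with probability at least $3/4$ every queried or output point satisfies

$$\|V(w)\|^2>\frac{\alpha^2}{m^2}=\frac{\alpha^2}{C_1^2}\,\bar G^4.$$

This is property 3, with $C_2=C_1^2/\alpha^2$. □

## D Limitations

The results are worst-case statements with unoptimized constants, and the two sides of (3) differ by a logarithmic factor for fixed $B$. Algorithm 1 establishes the threshold, but it is neither private nor intended for practical use. We do not claim that clipped gradient descent itself converges below the threshold. The threshold concerns the conditioning of individual records. The application to DPDTO treats its cutting planes as fixed, as the telescoping argument for Theorem 4.4 of [6] does.
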